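# Anchored Variance Reduced TD Learning: Optimal Sample Complexity on a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduced temporal difference learning (VRTD) evaluates a policy from one Markovian trajectory. Xu et al. (2020) proved that it reaches mean squared error $\epsilon$ with $\mathcal O(\tau\lambda^{-2}\epsilon^{-1}\log\epsilon^{-1})$ samples, where $\tau$ measures mixing and $\lambda$ is the curvature of the TD matrix. Their algorithm projects its iterates and stores a batch. We introduce an anchored version that makes one pass, uses $\mathcal O(d)$ memory and needs no projection. With recentering switched off, its burn-in is $\mathcal O((\tau+H)/\omega)$, where $H$ is the effective horizon and $\omega$ is the smallest eigenvalue of the feature covariance. Earlier bounds for incremental methods with general features multiply $\tau$ by a power of $H$. A lower bound for all estimators shows that the resulting sample complexity is minimax optimal, up to an absolute constant, whenever $\tau\ge H$. In this regime, constant-stepsize TD can be slower by a factor $\sqrt H$, even with averaging. With recentering switched on, the algorithm attains the optimal instance-dependent error in the energy norm, with leading constant one, after a burn-in of the optimal order $\tau/\lambda$.

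## 1 Introduction

Policy evaluation is the task of estimating the discounted return of a fixed policy. Temporal difference (TD) learning (Sutton, 1988) solves it incrementally, and with $d$ linear features each update costs $\mathcal O(d)$. Tsitsiklis and Van Roy (1997) proved convergence along a Markovian trajectory, and Bhandari et al. (2018) gave finite-time bounds.

With a constant stepsize, TD retains both a variance error and a bias caused by correlated samples. Korda and La (2015) proposed to recenter its updates as in SVRG (Johnson and Zhang, 2013). Xu et al. (2020, Theorem 2) gave a correct analysis of this VRTD algorithm. For a batch size $M\gtrsim\lambda^{-2}$, they obtain linear convergence to an error of order $\tau G^2/(\lambda^2M)$, where $G$ bounds the pseudo-gradient on the projection ball.

Later work sharpened the statistical term. It left a large *burn-in*, by which we mean the number of samples needed to shrink the initial error by a constant factor. For general features, the bounds we know for incremental methods have burn-in at least $\tau/\lambda$, which is $\tau H/\omega$ in the worst case. This paper addresses three questions.

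- Can a method with $\mathcal O(d)$ memory pay for mixing and for the horizon additively?
- What is the minimax sample complexity in terms of these parameters?
- How many samples does variance reduction need to reach the instance-optimal error?

### 1.1 Our Contributions

Table 1 summarizes the results. The noise level is $\nu^2=\sigma^2+\tau\beta^2$. Here $\sigma^2$ is the pseudo-gradient variance at the solution, and $\beta$ measures the Bellman residual. We have $\beta=0$ when the features represent the value function exactly.

First, we couple the iterate to a slowly moving anchor and obtain burn-in $(\tau+H)/\omega$ (Theorem 1). For $\tau\ge H$, the resulting complexity matches a lower bound for all estimators, with no logarithmic gap (Corollary 1 and Theorem 3). Constant-stepsize TD cannot match it (Proposition 1).

Second, we add recentering. The required batch size falls to $\tau/\lambda$, and the error floor becomes the instance-dependent one (Theorem 2). The leading constant can be made arbitrarily close to one (Corollary 2).

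The proofs rest on a pathwise energy inequality and on a comparison between trajectory averages and stationary averages for slowly varying iterates. Neither requires the stepsize to be small relative to $1/\tau$.

**Table 1.** Orders of magnitude under Markovian sampling. The matrix $\Lambda$ is the optimal asymptotic covariance.

| Result | Error norm | Statistical term | Burn-in |
|---|---|---|---|
| Xu et al. (2020) | Euclidean | $\frac{\tau G^2}{\lambda^2\epsilon}\log\frac1\epsilon$ | $\tau/\lambda^2$ |
| Li et al. (2023) | value | constant $\times$ instance-optimal | $\tau H^2/\omega$ |
| Corollary 1, $\lambda=\omega/H$ | Euclidean | $\frac{\nu^2}{\lambda^2\epsilon}$ | $(\tau+H)/\omega$ |
| Corollary 2 | energy | $(1+o(1))\operatorname{tr}(S\Lambda)/\epsilon$ | $\tau/\lambda$ |
| Lower bound, Theorem 3 | Euclidean | $\frac{\nu^2}{\lambda^2\epsilon}$ | $\tau/\omega$ |

### 1.2 Related Work

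**Variance reduced TD.** Khamaru et al. (2021) proved instance-dependent bounds in the tabular generative model. Mustafin et al. (2024) used gradient splitting (Liu and Olshevsky, 2021) to obtain linear dependence on $1/\lambda$ in the energy norm, with a factor $\log^2(1/\epsilon)$ for Markovian data. The work closest to Theorem 2 is Li et al. (2023). Their method attains the instance-optimal value error up to a constant, with Markovian batches of worst-case order $\tau H^2/\omega$. They also optimize the number of mini-batch iterations, which we do not study. Growing batches were used to obtain leading constant one in streaming SVRG by Frostig et al. (2015).

**TD with Markovian samples.** Mou et al. (2024) established instance-dependent upper and lower bounds for averaged linear stochastic approximation. Samsonov et al. (2024) and Lee and Orabona (2026) give high-probability bounds. The latter obtain energy error $\tilde{\mathcal O}(\tau^2/(\lambda n))$ without knowing $\lambda$. Li et al. (2026) and Nakul et al. (2026) avoid knowledge of the mixing time. Our bounds are in mean square and use known parameter bounds.

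**Additive mixing costs.** For tabular problems, Li et al. (2022) obtained burn-in $\tilde{\mathcal O}(\tau H/\omega)$. Peng (2026) reduced it to a hitting time, which is $\tilde{\mathcal O}(\tau/\omega)$, and proved lower bounds matching up to logarithms. This is the result closest to Theorem 1. Its proof uses entrywise nonnegative update matrices, which general features do not provide. For batch least-squares TD, Lazaric et al. (2010) gave a pathwise analysis, and Duan and Wainwright (2022) showed that mixing leaves the leading term under correct specification. Nagaraj et al. (2020) studied the corresponding distinction in regression.

**Algorithmic ingredients.** Our anchor is the one-worker form of elastic averaging (Zhang et al., 2015), and it resembles the averaged target of Lee and He (2019). Implicit TD updates appear in Tamar et al. (2014) and Kim et al. (2025). They treat the current prediction implicitly, whereas we treat the bootstrap term implicitly.

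## 2 Problem Formulation and Preliminaries

### 2.1 On-policy Value Function Evaluation

A fixed policy generates transitions $x_t=(s_t,r_t,s_{t+1})$ on a general state space. Let $\mathcal F_t$ be the history up to and including $s_t$. Given $\mathcal F_t$, the pair $(r_t,s_{t+1})$ is drawn from a fixed kernel depending only on $s_t$. The initial law is arbitrary unless stated otherwise, and $\sup_t\mathbb E r_t^2<\infty$.

The chain has stationary law $\mu$, and $\mathbb E_\mu$ denotes expectation over a stationary transition. The value function is $\mathbb E[\sum_t\gamma^tr_t\mid s_0=s]$, where $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$.

### 2.2 TD Learning with Linear Function Approximation

Let $\phi_t=\phi(s_t)\in\mathbb R^d$ and $\psi_t=\phi_t-\gamma\phi_{t+1}$. The pseudo-gradient is
$$g_{x_t}(\theta)=A_{x_t}\theta+r_t\phi_t,\qquad A_{x_t}=-\phi_t\psi_t^\top .$$
Vanilla TD iterates $\theta_{t+1}=\theta_t+\alpha g_{x_t}(\theta_t)$. The target $\theta^*$ solves $\mathbb E_\mu g_x(\theta^*)=0$. Define
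$$A=\mathbb E_\mu A_x,\qquad S=-(A+A^\top),\qquad \Sigma=\mathbb E_\mu\phi\phi^\top,\qquad \Psi=\mathbb E_\mu\psi\psi^\top .$$
Stationarity and the Cauchy–Schwarz inequality give
$$S=(1-\gamma^2)\Sigma+\Psi,\qquad 2\Sigma/H\preceq S\preceq4\Sigma. \tag{1}$$
We write $\|u\|_W^2=u^\top Wu$. We call $\|\cdot\|_S$ the energy norm and $\|\cdot\|_\Sigma$ the value norm. The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Features).** We have $\|\phi(s)\|\le1$ for all $s$, $\Sigma\succeq\omega I$ and $S\succeq\lambda I$, where $0<\omega/H\le\lambda\le\omega\le1/2$.

The ordering costs only constants. By (1), one can take $\omega=\lambda_{\min}(\Sigma)/2$ and $\lambda=\min\{\lambda_{\min}(S),\omega\}\ge\lambda_{\min}(S)/8$. The quantity $\lambda_{\min}(S)$ is the $\lambda_A$ in the proofs of Xu et al.

**Assumption 2 (Mixing).** Let $\mathrm{tv}(k)=\sup_s d_{TV}(\mathbb P(s_k\in\cdot\mid s_0=s),\mu)$. The number $\tau\ge6$ satisfies $\sum_{k\ge0}\mathrm{tv}(k)^{1/4}\le\tau$.

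Let $t_{\rm mix}=\min\{k\ge1:\mathrm{tv}(k)\le1/4\}$. The sequence $\mathrm{tv}(k)$ is nonincreasing and at most $2^{-\lfloor k/t_{\rm mix}\rfloor}$ (Levin and Peres, 2017, Chapter 4). Hence $\tau=7t_{\rm mix}$ is admissible. Xu et al. assume $\mathrm{tv}(k)\le\kappa\rho^k$, and their mixing factor $1+\kappa\rho/(1-\rho)$ is at least $t_{\rm mix}/4$.

**Assumption 3 (Noise).** Let $e(s)=\mathbb E[g_{x_t}(\theta^*)\mid s_t=s]$. There are $0\le\beta\le\sigma$ such that $\mathbb E\|g_{x_t}(\theta^*)\|^2\le\sigma^2$ and $\mathbb E\|e(s_t)\|^2\le\beta^2$ for all $t$.

The same bounds then hold under $\mu$, by truncation and convergence in total variation. Put $\nu^2=\sigma^2+\tau\beta^2$. If $|r_t|\le r_{\max}$ and $\|\theta^*\|\le R$, one may take $\sigma=\beta=G:=(1+\gamma)R+r_{\max}$. Thus our assumptions cover the Markovian setting of Xu et al.

## 3 The Anchored Variance Reduced TD Algorithm

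### 3.1 The Anchored Epoch

An epoch seeks the root of $\mathbb E_\mu F_x$ for an affine map $F_x(\theta)=A_x\theta+c_x$.

> **Algorithm 1:** $\mathrm{Epoch}(\tilde\theta,\alpha,M,F)$
>
> Set $\theta_0=z_0=\tilde\theta$. For $t=0,\dots,M-1$, read the next transition $x_t$ and compute
> $$\Delta_t=\alpha F_{x_t}(\theta_t)-(\theta_t-z_t)/\tau,$$
> $$\theta_{t+1}=\theta_t+\Delta_t+\frac{\alpha\gamma\,\phi_{t+1}^\top\Delta_t}{1-\alpha\gamma\,\phi_{t+1}^\top\phi_t}\,\phi_t,\qquad z_{t+1}=z_t+(\theta_t-z_t)/\tau .$$
> Return $\frac1M\sum_{t<M}z_t$.

Direct substitution shows that
$$\theta_{t+1}-\theta_t=\Delta_t+\alpha\gamma\,\phi_t\phi_{t+1}^\top(\theta_{t+1}-\theta_t). \tag{2}$$
Thus the bootstrap value is evaluated at $\theta_{t+1}$. Each visited state receives the same prediction in the two updates that involve it, so the energy telescopes along every trajectory.

The anchor $z_t$ has a different role. With a large stepsize, $\theta_t$ can follow slowly changing features and keep its TD errors small without approaching $\theta^*$. Such motion separates $\theta_t$ from $z_t$, and the coupling turns that separation into a decrease of the error.

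### 3.2 Recentering

> **Algorithm 2:** Anchored VRTD, with batch size $N$ and inner budget $L$
>
> Let $K=7000$ and $J=\lfloor\log_2(\lambda L/(10K\tau))\rfloor$. In round $m=1,2,\dots$:
>
> 1. Read the next $N$ transitions, indexed by $\mathcal B_m$, and accumulate $\bar g=\frac1N\sum_{i\in\mathcal B_m}g_{x_i}(\theta^{(m-1)})$.
> 2. Set $F_x(\theta)=g_x(\theta)-g_x(\theta^{(m-1)})+\bar g$ and $\tilde\theta_0=\theta^{(m-1)}$.
> 3. For $j=1,\dots,J$, set $\tilde\theta_j=\mathrm{Epoch}(\tilde\theta_{j-1},\,2^{-j}/\tau,\,\lceil4K2^j\tau/\lambda\rceil,\,F)$.
> 4. Set $\theta^{(m)}=\tilde\theta_J$.

A round reads at most $N+10K2^J\tau/\lambda\le N+L$ transitions. Both algorithms use $\mathcal O(d)$ memory and at most two pseudo-gradients per transition. We have not optimized the constants.

## 4 Main Results

We first analyze the epochs without recentering, then Algorithm 2, and finally give lower bounds.

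### 4.1 Convergence Analysis without Recentering

The energy inequality controls errors at the visited states. The following lemma converts them into stationary errors. For a vector function $f$ of a transition, write $m_t(f)^2=\mathbb E\|f(x_t)\|^2+\mathbb E_\mu\|f\|^2$.

**Lemma 1.** Let $y_t$ be square-integrable and $\mathcal F_t$-measurable, with $y_{-1}=0$. Put
$$D_j=(\mathbb E\|y_j-y_{j-1}\|^2)^{1/2},\qquad B_t=\sum_{j=0}^t\mathrm{tv}(t-j)^{1/4}D_j .$$

(a) If $\|f\|\le1$ and $\Sigma_f=\mathbb E_\mu ff^\top$, then $\mathbb E\|y_t\|_{\Sigma_f}^2\le3\,\mathbb E(f(x_t)^\top y_t)^2+16B_t^2$.

(b) If $\mathbb E_\mu f=0$, then $|\mathbb E\langle y_t,f(x_t)\rangle|\le\sqrt2\,B_t\,m_t(f)$.

We apply the lemma to the anchor. Its increments are paid for by the energy that the coupling dissipates.

**Theorem 1.** Suppose Assumptions 1–3 hold. Take any $0<\alpha\le1/6$ and any $M\ge4K/\varrho$, where
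$$\varrho=\max\big\{\omega\min\{\alpha/H,1/\tau\},\ \lambda\min\{\alpha,1/\tau\}\big\}.$$
Let $\tilde\theta_m=\mathrm{Epoch}(\tilde\theta_{m-1},\alpha,M,g)$ and $E_m=\mathbb E\|\tilde\theta_m-\theta^*\|^2$. Then
$$E_m\le\frac14E_{m-1}+\frac{2K\alpha^2\nu^2}{\varrho},\qquad\text{and hence}\qquad E_m\le4^{-m}E_0+\frac{3K\alpha^2\nu^2}{\varrho}. \tag{3}$$

For $\alpha=\min\{1/6,H/\tau\}$, an epoch of length $\mathcal O((\tau+H)/\omega)$ therefore suffices. To state the overall complexity, define
$$X=\frac{\lambda H^2\nu^2}{\tau\omega^2\epsilon},\qquad Y=\frac{R^2}{\epsilon},$$
$$n^*(\epsilon)=\frac{\nu^2}{\lambda^2\epsilon}+\frac\tau\omega\log Y+\frac\tau\lambda\log\big(1+\min\{X,Y\}\big). \tag{4}$$

**Corollary 1.** Suppose Assumptions 1–3 hold, $\|\tilde\theta_0-\theta^*\|\le R$ and $0<\epsilon\le R^2/20$. A deterministic schedule of anchored epochs attains mean squared error at most $\epsilon$ using at most
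$$C\min\Big\{n^*(\epsilon)+\frac H\omega\log Y,\ \ \frac{\nu^2}{\lambda^2\epsilon}+\frac\tau\lambda\log Y\Big\}$$
transitions. If $\tau\ge H$, this is $\mathcal O(n^*(\epsilon))$.

*Proof.* We have $\varrho\ge\ell\alpha$ for all $\alpha\le\alpha_0$ with either choice
$$\text{(A)}\ \ \ell=\omega/H,\ \alpha_0=\min\{1/6,H/\tau\};\qquad\text{(B)}\ \ \ell=\lambda,\ \alpha_0=1/\tau .$$
With $M=\lceil4K/(\ell\alpha)\rceil$, (3) gives $E_m\le E_{m-1}/4+2K\alpha\nu^2/\ell$.

Suppose the initial error is at most $E$ and the target is $\epsilon'$. After $\lceil\log_4(2+2E/\epsilon')\rceil$ epochs at $\alpha=\alpha_0$, the error is at most $\epsilon'/2+4K\alpha\nu^2/\ell$. This bound is preserved if $\alpha$ is then halved before each further epoch. Stop once its second term is at most $\epsilon'/2$. The epoch lengths in this last phase grow geometrically, so the total cost is
$$\mathcal O\Big(\frac{\log(2+E/\epsilon')}{\ell\alpha_0}+\frac{\nu^2}{\ell^2\epsilon'}\Big). \tag{5}$$

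Choice (B) gives the second bound. For the first, note that $H^2\nu^2/(\omega^2\epsilon)=\tau X/\lambda$. If $X\le1$, use (A) and the inequality $X\le2\log(1+X)$. If $X>1$, use (A) with target $X\epsilon$, skipping it when $X\ge Y$. This costs $\mathcal O(\frac{\tau+H}\omega\log Y+\frac\tau\lambda)$. Then use (B) with $E=\epsilon\min\{X,Y\}$. ∎

For comparison, in the setting of Xu et al. the second bound is $\mathcal O(\tau G^2/(\lambda^2\epsilon))$, which removes their logarithm for all parameter values. When $\beta=0$, choice (A) gives
$$\mathcal O\Big(\frac{H^2\sigma^2}{\omega^2\epsilon}+\frac{\tau+H}{\omega}\log\frac{R^2}\epsilon\Big),$$
so the mixing time multiplies neither $1/\epsilon$ nor the horizon.

### 4.2 Convergence Analysis of Anchored VRTD

Define
$$Z_m=-A^{-1}\frac1N\sum_{i\in\mathcal B_m}g_{x_i}(\theta^*),\qquad V=\sup_m\mathbb E\|Z_m\|_S^2 .$$
The vector $Z_m$ is the first-order error of the exact solution of the batch equations. The next theorem shows that Algorithm 2 reproduces it.

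**Theorem 2.** Suppose Assumptions 1–3 hold. Let $K_1=3200K^2$, $N\ge L\ge4K_1\tau/\lambda$ and $\eta=K_1\tau/(\lambda L)\le1/4$. Put $E_m=\mathbb E\|\theta^{(m)}-\theta^*\|_S^2$. Every round satisfies
$$\mathbb E\|\theta^{(m)}-\theta^*-Z_m\|_S^2\le\frac\eta2\big(E_{m-1}+\mathbb E\|Z_m\|_S^2\big). \tag{6}$$
Consequently,
$$E_m\le\eta^mE_0+3V,\qquad\text{and}\qquad V\le\frac{48\nu^2}{\lambda N}. \tag{7}$$

In Euclidean norm the floor is at most $144\nu^2/(\lambda^2N)$. Up to a constant, this is never larger than the floor of Xu et al., and it has no factor $\tau$ when $\beta=0$. The contraction factor $\eta$ is also inversely proportional to the inner budget.

For a stationary trajectory, let
$$\Gamma=\lim_{N\to\infty}\frac1N\operatorname{Cov}\Big(\sum_{t<N}g_{x_t}(\theta^*)\Big),\qquad\Lambda=A^{-1}\Gamma A^{-\top}.$$
This is the local minimax covariance studied by Mou et al. (2024).

**Corollary 2.** Suppose Assumptions 1–3 hold and $s_0\sim\mu$. Let $0<\delta\le1/2$ and $n\ge C\tau/(\delta\lambda)$. A deterministic schedule of rounds uses at most $n$ transitions and returns $\hat\theta$ such that, for every $0\preceq W\preceq S$,
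$$\sqrt{\mathbb E\|\hat\theta-\theta^*\|_W^2}\le\sqrt{\frac{\operatorname{tr}(W\Lambda)}{(1-\delta)n}}+\frac C{\delta n}\sqrt{\frac\tau\lambda\big(\operatorname{tr}(S\Lambda)+\tau\beta^2\big)}+e^{-c\delta\lambda n/\tau}\|\theta^{(0)}-\theta^*\|_S .$$

*Proof.* Put $\bar v=\operatorname{tr}(S\Lambda)+\tau\beta^2$, $N_0=\lceil4K_1\tau/\lambda\rceil$ and $n'=\lfloor\delta n/3\rfloor$. For $C$ large, $n'\ge8N_0$. By Lemma 4 in Appendix A, a batch of size $N\ge N_0$ has $\mathbb E\|Z_m\|_S^2\le2\bar v/N$. By (6), a round with $L=N\ge N_0$ therefore gives $E_m\le E_{m-1}/4+5\bar v/N$.

First run $k=\lfloor n'/(2N_0)\rfloor$ rounds with $L=N=N_0$. Next run rounds with $L=N=2N_0,4N_0,\dots,2^iN_0$, where $i$ is largest with $2^{i+2}N_0\le n'$. Each of these two stages uses at most $n'$ transitions. The bound $4^{-k}E_0+10\bar v/N$ holds after the first stage and is preserved under doubling. Since $2^iN_0>n'/8$, the error is now at most $4^{-k}E_0+80\bar v/n'$.

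Finish with one round with $L=n'$ and $N=n-3n'\ge(1-\delta)n$. By (6) and Lemma 4, there is a vector $Z'$ with $\mathbb EZ'Z'^\top=\Lambda/N$ and
$$\mathbb E\|\hat\theta-\theta^*-Z'\|_S^2\le4^{-k}E_0+\frac{82K_1\tau\bar v}{\lambda n'^2}+\frac{128\tau^2\beta^2}{\lambda N^2}.$$
Minkowski's inequality completes the proof. ∎

For $W=S$ and $\beta=0$, the second term is negligible against the first as soon as $n\gg\tau/\lambda$, uniformly over instances. Taking $W=\lambda I$ gives the Euclidean error, and $W=2\Sigma/H$ gives the value error. For the value error, the corresponding threshold is $\tau H/\lambda\le\tau H^2/\omega$.

### 4.3 Lower Bounds

Fix admissible parameters $(\gamma,\tau,\omega,\lambda,\sigma,\beta,R)$. Let $\mathcal C$ be the class of stationary instances that satisfy Assumptions 1–3 and $\|\theta^*\|\le R$. An estimator may know these parameters and the features, and may use unlimited memory.

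**Theorem 3.** Let $0<\epsilon\le R^2/20$. If an estimator based on $n$ transitions has mean squared error at most $\epsilon$ on every instance in $\mathcal C$, then $n\ge c\,n^*(\epsilon)$.

Together with Corollary 1, this shows that **the minimax sample complexity over $\mathcal C$ is $\Theta(n^*(\epsilon))$ whenever $\tau\ge H$**. Some of the hard instances have Gaussian rewards, which $\mathcal C$ allows.

The first term of (4) is the cost of averaging noise. The second is the wait for informative features. The third is the wait for the rare transitions that raise the curvature from $\omega/H$ to $\lambda$. The same construction shows that the transient scale $\tau/\lambda$ in Corollary 2 cannot be reduced uniformly in $\gamma$ (Appendix D, Step 5).

Xu et al. compared upper bounds for TD and VRTD and found a logarithmic advantage. The anchored method has a polynomial advantage over a lower bound for TD.

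**Proposition 1.** Let $\omega\le10^{-4}$, $\lambda=\omega/H$, $\sigma=\beta=0$ and $R=1$. For every constant stepsize $\alpha\in(0,1]$, there is an instance in $\mathcal C$ on which vanilla TD started at zero has the following property. If $n\le c\tau\sqrt H/\omega$, every deterministic convex combination of $\theta_0,\dots,\theta_n$ has mean squared error at least $1/4$.

On this class, Corollary 1 reaches error $1/20$ with $\mathcal O((\tau+H)/\omega)$ transitions.

## 5 Conclusion

An anchor and an implicit bootstrap term let a one-pass TD method pay for mixing and for the horizon additively. The method is minimax optimal for $\tau\ge H$, and recentering makes it instance-optimal after a burn-in of order $\tau/\lambda$. These guarantees concern the modified algorithm and do not cover the original projected VRTD. For $\tau<H$, our upper and lower bounds differ by at most an additive $\mathcal O((H/\omega)\log(R^2/\epsilon))$. Whether this term is necessary remains open.

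# Supplementary Materials

## A Useful Lemmas

For probability measures $P,Q$ and a vector function $h$, the Cauchy–Schwarz inequality gives
$$\|Ph-Qh\|^2\le\Big(\int\|h\|\,d|P-Q|\Big)^2\le2d_{TV}(P,Q)\,\big(P\|h\|^2+Q\|h\|^2\big).$$
For $j\le t$, the law of $x_t$ given $\mathcal F_j$ is within $\mathrm{tv}(t-j)$ of the stationary transition law. Hence
$$\big\|\mathbb E[h(x_t)\mid\mathcal F_j]-\mathbb E_\mu h\big\|^2\le2\,\mathrm{tv}(t-j)\Big(\mathbb E[\|h(x_t)\|^2\mid\mathcal F_j]+\mathbb E_\mu\|h\|^2\Big). \tag{8}$$
The function $h$ may depend on $\mathcal F_j$.

**Proof of Lemma 1.** Write $a_k=\mathrm{tv}(k)^{1/4}$.

For (a), define a seminorm on random vectors by
$$\mathsf N(y)^2=\mathbb E(f(x_t)^\top y)^2+\mathbb E\|y\|_{\Sigma_f}^2\le2\mathbb E\|y\|^2 .$$
Let $P=\mathbb E(f(x_t)^\top y_t)^2$ and $Q=\mathbb E\|y_t\|_{\Sigma_f}^2$. Telescoping gives
$$Q-P=\sum_{j=0}^t\mathbb E\big[(y_j-y_{j-1})^\top(\Sigma_f-f(x_t)f(x_t)^\top)(y_j+y_{j-1})\big].$$
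Apply (8) with $h=ff^\top(y_j+y_{j-1})$, and then Cauchy–Schwarz. The $j$-th term is at most $\sqrt2\,a_{t-j}^2D_j\,\mathsf N(y_j+y_{j-1})$. Comparing $y_j+y_{j-1}$ with $2y_t$, we have
$$\mathsf N(y_j+y_{j-1})\le2\sqrt{P+Q}+2\sqrt2\sum_{i=j}^tD_i .$$
Now $a_{t-j}^2\le a_{t-j}$, and $a_{t-j}^2\le a_{t-j}a_{t-i}$ for $i\ge j$. Therefore
$$Q-P\le2\sqrt2\,B_t\sqrt{P+Q}+4B_t^2\le\tfrac12(P+Q)+8B_t^2,$$
which is (a).

For (b), write $y_t=\sum_{j\le t}(y_j-y_{j-1})$. By (8), the $j$-th term contributes at most $\sqrt2\,a_{t-j}^2D_j\,m_t(f)$. ∎

**Lemma 2.** If $\mathbb E_\mu f=0$, then $\mathbb E\|\sum_{t<N}f(x_t)\|^2\le3\tau\sum_{t<N}m_t(f)^2$.

*Proof.* For $i<j$, condition on $\mathcal F_{i+1}$ and use (8) to get
$$2\mathbb E\langle f(x_i),f(x_j)\rangle\le\sqrt{2\,\mathrm{tv}(j-i-1)}\,\big(m_i(f)^2+m_j(f)^2\big).$$
Summing these terms and the diagonal gives the factor $1+2\sqrt2\tau$, which is at most $3\tau$ since $\tau\ge6$. ∎

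**Lemma 3.** Let $u$ be a fixed vector.

(a) We have $\|A^{-1}u\|_S^2\le4\|u\|^2/\lambda$.

(b) Let $f(x)=(A_x-A)u$. Then $\mathbb E_\mu\|f\|^2\le\|u\|_S^2$. For any initial law and any $M\ge16\tau/\lambda$, we have $\sum_{t<M}\mathbb E\|f(x_t)\|^2\le2M\|u\|_S^2$.

*Proof.* For $z=A^{-1}u$, we have $\|z\|_S^2=-2z^\top u\le2\|z\|_S\|u\|/\sqrt\lambda$, which gives (a).

For (b), $\mathbb E_\mu\|f\|^2\le\mathbb E_\mu\|A_xu\|^2\le\|u\|_\Psi^2\le\|u\|_S^2$. Also $0\le\|f\|^2\le16\|u\|^2$. Hence $\mathbb E\|f(x_t)\|^2\le(1+16\,\mathrm{tv}(t)/\lambda)\|u\|_S^2$, and we sum over $t$. ∎

**Lemma 4.** Suppose $s_0\sim\mu$. Then $\Gamma$ exists. For a batch of size $N$, there is a vector $Z'$ with
$$\mathbb EZ'Z'^\top=\frac\Lambda N,\qquad\mathbb E\|Z_m-Z'\|_S^2\le\frac{64\tau^2\beta^2}{\lambda N^2}.$$

*Proof.* We use the standard Poisson decomposition. Let $\mathsf P$ be the state transition operator. By (8), $\|\mathsf P^ke\|_{L^2(\mu)}\le2\beta\sqrt{\mathrm{tv}(k)}$. Thus $\hat e=\sum_{k\ge0}\mathsf P^ke$ has $L^2(\mu)$ norm at most $2\tau\beta$, and $\hat e-\mathsf P\hat e=e$.

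The vectors $g_{x_t}(\theta^*)+\hat e(s_{t+1})-\hat e(s_t)$ are stationary martingale differences. Their sum over a batch differs from $\sum g_{x_t}(\theta^*)$ by at most $4\tau\beta$ in $L^2$. Hence $\Gamma$ exists and equals their covariance. Let $Z'$ be $-A^{-1}$ times their batch mean, and apply Lemma 3(a). ∎

## B Proof of Theorem 1: Convergence of the Anchored Epochs

We prove a bound for a general epoch, which Appendix C also uses. Put
$$c_1=\min\{\alpha(1-\gamma^2),1/\tau\},\qquad c_2=\min\{\alpha,1/\tau\},\qquad Q_\alpha=c_1\Sigma+c_2\Psi .$$
By (1), $Q_\alpha\succeq c_2S$. Also $Q_\alpha\succeq c_1\Sigma$, so $Q_\alpha\succeq\varrho I$. If $\alpha\le1/\tau$, then $Q_\alpha=\alpha S$.

**Lemma 5.** Fix $\tilde\theta$, $F$ and $0<\alpha\le1/6$, and let $\theta^\dagger$ be the root of $\mathbb E_\mu F_x$. Put $\zeta_t=F_{x_t}(\theta^\dagger)$, $e_F(s)=\mathbb E[\zeta_t\mid s_t=s]$ and
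$$\mathcal N=\sum_{t<M}\big(\mathbb E\|\zeta_t\|^2+\tau\,m_t(e_F)^2\big).$$
For any initial law, the output $\tilde\theta^+$ of Algorithm 1 satisfies
$$\mathbb E\|\tilde\theta^+-\theta^\dagger\|_{Q_\alpha}^2\le\frac KM\big(\|\tilde\theta-\theta^\dagger\|^2+\alpha^2\mathcal N\big).$$

*Proof.* We may assume $\mathcal N<\infty$, so all iterates are square-integrable. All sums run over $0\le t<M$.

**Step 1: A pathwise energy inequality.** Define
$$u_t=\theta_t-\theta^\dagger,\quad y_t=z_t-\theta^\dagger,\quad w_t=u_t-y_t,\quad v_t=\phi_t^\top u_t,\quad\delta_t=v_t-\gamma v_{t+1}.$$
The vectors $u_t$ and $y_t$ are $\mathcal F_t$-measurable. By (2),
$$u_{t+1}=u_t+\alpha\zeta_t-\alpha\delta_t\phi_t-w_t/\tau,\qquad y_{t+1}=y_t+w_t/\tau. \tag{9}$$
Expanding both squares gives
$$\|u_{t+1}\|^2+\|y_{t+1}\|^2\le\|u_t\|^2+\|y_t\|^2+2\alpha\langle u_t,\zeta_t\rangle-2\alpha v_t\delta_t-\Big(\frac2\tau-\frac4{\tau^2}\Big)\|w_t\|^2+3\alpha^2\big(\|\zeta_t\|^2+\delta_t^2\big).$$
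Let $U_t=\|u_t\|^2+\|y_t\|^2-\alpha\gamma^2v_t^2\ge0$. Using $2v_t\delta_t=v_t^2-\gamma^2v_{t+1}^2+\delta_t^2$, together with $\alpha\le1/6$ and $\tau\ge6$, we obtain
$$U_{t+1}\le U_t-\alpha(1-\gamma^2)v_t^2-\frac\alpha2\delta_t^2-\frac1\tau\|w_t\|^2+2\alpha\langle u_t,\zeta_t\rangle+3\alpha^2\|\zeta_t\|^2. \tag{10}$$

**Step 2: Bounding the bias error.** Put $\mathcal W=\tau^{-1}\sum\mathbb E\|w_t\|^2$, and apply Lemma 1 to $(y_t)$. Here $D_0=\|\tilde\theta-\theta^\dagger\|$, and $D_j^2=\mathbb E\|w_{j-1}\|^2/\tau^2$ for $j\ge1$. Separating the term $j=0$ and using Young's convolution inequality gives
$$\sum B_t^2\le2\tau D_0^2+2\tau^2\sum_{j=1}^{M-1}D_j^2\le2\tau(D_0^2+\mathcal W). \tag{11}$$
We have $\mathbb E\langle u_t,\zeta_t\rangle=\mathbb E\langle w_t+y_t,e_F(s_t)\rangle$ and $\mathbb E_\mu e_F=0$. Lemma 1(b), Cauchy–Schwarz and (11) yield
$$2\alpha\sum\mathbb E\langle u_t,\zeta_t\rangle\le6\alpha\Big(\tau\sum m_t(e_F)^2\Big)^{1/2}(D_0^2+\mathcal W)^{1/2}\le\frac{D_0^2+\mathcal W}2+18\alpha^2\tau\sum m_t(e_F)^2 .$$
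Sum (10), take expectations and use $U_0\le2D_0^2$. This gives
$$\mathcal D:=\alpha(1-\gamma^2)\sum\mathbb Ev_t^2+\alpha\sum\mathbb E\delta_t^2+\mathcal W\le5D_0^2+36\alpha^2\mathcal N. \tag{12}$$

**Step 3: Passing to stationary norms.** We have $(\phi_t^\top y_t)^2\le2v_t^2+2\|w_t\|^2$. Lemma 1(a) with $f=\phi$, together with (11), gives
$$c_1\sum\mathbb E\|y_t\|_\Sigma^2\le c_1\Big(6\sum\mathbb Ev_t^2+6\tau\mathcal W+32\tau(D_0^2+\mathcal W)\Big)\le38\mathcal D+32D_0^2 .$$

Next, $\psi_t^\top y_t=\delta_t+\gamma\phi_{t+1}^\top(u_{t+1}-u_t)-\psi_t^\top w_t$. By (9), its absolute value is at most $\frac76|\delta_t|+\alpha\|\zeta_t\|+\frac{13}6\|w_t\|$. Therefore
$$(\psi_t^\top y_t)^2\le8\big(\delta_t^2+\alpha^2\|\zeta_t\|^2+\|w_t\|^2\big).$$
Lemma 1(a) with $f=\psi/2$ now gives
$$c_2\sum\mathbb E\|y_t\|_\Psi^2\le c_2\Big(24\sum\mathbb E\delta_t^2+24\alpha^2\mathcal N+24\tau\mathcal W+128\tau(D_0^2+\mathcal W)\Big)\le152\mathcal D+4\alpha^2\mathcal N+128D_0^2 .$$
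Adding the two bounds and using (12), we get
$$\sum\mathbb E\|y_t\|_{Q_\alpha}^2\le1110D_0^2+6844\alpha^2\mathcal N .$$
Jensen's inequality proves the lemma. ∎

**Step 4: Iteration over epochs.** To prove Theorem 1, apply Lemma 5 with $F=g$, conditionally on the history at the start of epoch $m$. By Assumption 3, the expectation of the resulting $\mathcal N$ is at most $M(\sigma^2+2\tau\beta^2)\le2M\nu^2$. Hence
$$\varrho E_m\le\frac KME_{m-1}+2K\alpha^2\nu^2 .$$
This gives the first inequality in (3), and summing a geometric series gives the second. ∎

## C Proof of Theorem 2: Convergence of Anchored VRTD

Fix a round $m$. Put $u=\theta^{(m-1)}-\theta^*$ and $\hat A=\frac1N\sum_{i\in\mathcal B_m}A_{x_i}$. The root of $\mathbb E_\mu F_x$ is $\theta^\dagger=\theta^{(m-1)}-A^{-1}\bar g$. Put $h=\theta^\dagger-\theta^{(m-1)}$.

**Step 1: Bounding the batch error.** By the definitions,
$$\theta^\dagger-\theta^*-Z_m=-A^{-1}(\hat A-A)u .$$
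Condition on the start of the round and apply Lemmas 2 and 3. This yields
$$\mathbb E\|\theta^\dagger-\theta^*-Z_m\|_S^2\le\frac{36\tau}{\lambda N}E_{m-1}\le\frac\eta{20}E_{m-1}. \tag{13}$$

**Step 2: Bounding the inner error.** Condition on the end of the batch, so that $h$ is fixed. The noise in Lemma 5 is $\zeta_t=(A_{x_t}-A)h$. By Lemma 3(b) and Jensen's inequality, an epoch of length $M_j$ has
$$\mathbb E\mathcal N\le(2+3\tau)M_j\|h\|_S^2\le4\tau M_j\|h\|_S^2 .$$
Let $T_j$ be the conditional expectation of $\|\tilde\theta_j-\theta^\dagger\|_S^2$. Since $Q_\alpha=\alpha S$ for $\alpha=2^{-j}/\tau$, Lemma 5 gives
$$T_j\le\tfrac14T_{j-1}+4K2^{-j}\|h\|_S^2,\qquad T_0=\|h\|_S^2 .$$
By induction, $T_j\le8K2^{-j}\|h\|_S^2$. As $2^{-J}\le20K\tau/(\lambda L)$, we conclude that
$$\mathbb E\|\theta^{(m)}-\theta^\dagger\|_S^2\le\frac\eta{20}\mathbb E\|h\|_S^2. \tag{14}$$

**Step 3: Combining the error terms.** Let $V_m=\mathbb E\|Z_m\|_S^2$. Since $h=(\theta^\dagger-\theta^*)-u$, (13) gives $(\mathbb E\|h\|_S^2)^{1/2}\le2\sqrt{E_{m-1}}+\sqrt{V_m}$. By (13), (14) and Minkowski's inequality,
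$$\mathbb E\|\theta^{(m)}-\theta^*-Z_m\|_S^2\le\frac\eta{20}\big(3\sqrt{E_{m-1}}+\sqrt{V_m}\big)^2\le\frac\eta2(E_{m-1}+V_m).$$
This is (6). It implies $E_m\le\eta E_{m-1}+\frac94V_m$, and hence $E_m\le\eta^mE_0+3V$.

Finally, split $g_{x_t}(\theta^*)$ into the martingale difference $g_{x_t}(\theta^*)-e(s_t)$ and the term $e(s_t)$. Their batch sums have second moments at most $N\sigma^2$ and $6\tau N\beta^2$ respectively, the latter by Lemma 2. Lemma 3(a) then gives $V\le48\nu^2/(\lambda N)$. ∎

## D Proof of Theorem 3: The Minimax Lower Bound

We use Le Cam's two-point method in dimension one. Suppose two data laws $P_\pm$ have targets $\pm h$. Since $(\hat\theta-h)^2+(\hat\theta+h)^2\ge2h^2$, the average of the two risks is at least $h^2(1-d_{TV}(P_+,P_-))$. By Pinsker's inequality, it is at least $h^2/2$ whenever $\mathrm{KL}(P_+\|P_-)\le1/2$.

All instances share the following structure. The state contains a mode $I_t\in\{0,1\}$ and a fresh uniform sign $\xi_t$. At each step, with probability $q=4/\tau$, the mode is redrawn from $\mathrm{Bernoulli}(p)$, where $p\le1/2$. Otherwise it is kept. Then $\mathrm{tv}(k)\le(1-q)^k$, so $\sum_k\mathrm{tv}(k)^{1/4}\le4/q=\tau$. The event $\mathcal E=\{I_0=\dots=I_n=0\}$ satisfies
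$$\mathbb P(\mathcal E)=(1-p)(1-qp)^n\ge\tfrac12e^{-8pn/\tau}. \tag{15}$$

**Step 1: Waiting for informative features.** Take $p=\omega$, $\phi_t=I_t\xi_t$ and $r_t=\pm R\psi_t$. Then $\Sigma=\omega$, $S=2\omega$ and $\theta^*=\pm R$, and the noise vanishes. The two data laws agree on $\mathcal E$, so $\epsilon\ge\frac12R^2e^{-8\omega n/\tau}$. As $Y\ge20$, this gives
$$n\ge\frac\tau{16\omega}\log Y\qquad\text{and}\qquad qn\ge1. \tag{16}$$
If $\nu=0$, the proof is complete. Assume from now on that $\nu>0$.

**Step 2: A noisy pair of instances.** Take $p=\lambda$. Let $\phi_t=\sqrt\omega$ if $I_t=0$, and $\phi_t=\xi_t$ otherwise. Then $\Sigma\ge\omega$ and $S\ge\mathbb E[\psi_t^2I_t]\ge\lambda$.

For $\theta=\pm h$ with $0<h\le R$, set $r_t=\psi_t\chi_t$. Given the modes, signs and redraw times, $\chi_t$ will have law $N(\theta,\varsigma_i^2)$, where $i=\max\{I_t,I_{t+1}\}$ and
$$\varsigma_0^2=\frac{H^2\varsigma^2}{2\omega^2},\qquad\varsigma_1^2=\frac{\varsigma^2}{16\lambda}.$$
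Since $g_{x_t}(\theta)=\phi_t\psi_t(\chi_t-\theta)$, the target is $\theta^*=\theta$. When $i=0$, we have $\phi_t\psi_t=\omega/H$. The event $i=1$ has probability at most $2\lambda$, and $|\phi_t\psi_t|\le2$ always. Thus
$$\mathbb E\,g_{x_t}(\theta^*)^2\le(\omega/H)^2\varsigma_0^2+8\lambda\varsigma_1^2=\varsigma^2 .$$
We generate the $\chi_t$ in one of two ways.

- If $\sigma^2\ge\tau\beta^2$, take $\varsigma=\sigma$ and draw the $\chi_t$ conditionally independently. Then $e=0$. Put $k=n$.
- Otherwise take $\varsigma=\beta$. Add to the state a mark with law $N(\theta,\varsigma_{I_t}^2)$, redrawn exactly when the mode is redrawn. Let $\chi_t$ be the mark at time $t+1$ if $I_{t+1}=1$, and the mark at time $t$ otherwise. The mixing bound is unchanged, and both noise moments are at most $\beta^2\le\sigma^2$. Put $k=2qn$, which is at least $1+qn$ by (16).

In both cases the two instances belong to $\mathcal C$, and $k/\varsigma^2\le16n/\nu^2$. The expected number of Gaussian draws is at most $k$, and the expected number with variance $\varsigma_1^2$ is at most $2\lambda k$. Conditionally on $\mathcal E$, all draws have variance $\varsigma_0^2$. Their expected number is still at most $k$, because the conditional redraw probability is $q(1-\lambda)/(1-q\lambda)\le q$.

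Reveal all draws, modes, signs and redraw times to the estimator. Only the law of the draws depends on $\theta$, and a draw of variance $\varsigma_i^2$ contributes $2h^2/\varsigma_i^2$ to the divergence. Using $\omega/H\le\lambda$, we obtain
$$\mathrm{KL}(P_+\|P_-)\le\frac{1088\lambda^2h^2n}{\nu^2},\qquad\mathrm{KL}\big(P_+(\cdot\mid\mathcal E)\,\|\,P_-(\cdot\mid\mathcal E)\big)\le\frac{64\omega^2h^2n}{H^2\nu^2}. \tag{17}$$

**Step 3: The statistical term.** Take $h^2=4\epsilon\le R^2$. If the first divergence in (17) were at most $1/2$, the risk would be at least $2\epsilon$. Hence $n\ge\nu^2/(8704\lambda^2\epsilon)$.

**Step 4: Waiting for curvature.** Take $h^2=\min\{R^2,H^2\nu^2/(128\omega^2n)\}$. By (15) and the second bound in (17), the larger of the two risks is at least
$$\tfrac14h^2e^{-8z},\qquad z=\lambda n/\tau. \tag{18}$$
Thus $4e^{8z}\ge\min\{Y,X/(128z)\}$. If the minimum is $Y$, then $e^{8z}\ge Y/4\ge\sqrt{1+Y}$. Otherwise, $1+X\le(1+512z)e^{8z}\le e^{520z}$. In both cases,
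$$n\ge\frac\tau{520\lambda}\log\big(1+\min\{X,Y\}\big).$$
Combining this with (16) and Step 3 proves the theorem. ∎

**Step 5: The transient in Corollary 2.** Fix $\tau,\omega,\lambda$ and $\sigma>0$, and let $\beta=0$. Suppose that, for every $\gamma$, some estimator has risk at most
$$C'\Lambda/n+C'e^{-n/n_0}|\theta^*|^2$$
on the instances of Step 2 for all $n\ge n_0$, with $C'$ and $n_0$ independent of $\gamma$. These instances have $\Lambda\le4\sigma^2/\lambda^2$. Their construction does not use (16), so (18) holds with $h^2=H^2\sigma^2/(128\omega^2n)$. Dividing by $h^2$ and letting $H\to\infty$ gives $\frac14e^{-8\lambda n/\tau}\le C'e^{-n/n_0}$. Letting $n\to\infty$ gives $n_0\ge\tau/(8\lambda)$.

## E Proof of Proposition 1: Sample Complexity of Vanilla TD

Put $k=\lfloor\tau/5\rfloor\ge\tau/10$ and $u_t=\theta_t-\theta^*$. In both cases below, $r_t=\psi_t^\top\theta^*$, so the noise vanishes.

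**Case 1: $\alpha\le\sqrt H/k$.** Take one state, with $\phi=\sqrt\omega$ and $\theta^*=-1$. Then $u_t=(1-\alpha\omega/H)^t\ge1/2$ for all $t\le k\sqrt H/(2\omega)$.

**Case 2: $\alpha>\sqrt H/k$.** Consider a sign process that is redrawn uniformly with probability $1/k$ at each step. The state consists of its last $k$ values and a fresh sign $\xi_t$. Then $\mathrm{tv}(k+j)\le(1-1/k)^j$, so $\sum_j\mathrm{tv}(j)^{1/4}\le5k\le\tau$.

Let $b_t$ be the mean of the $k$ stored values. We have
$$|b_{t+1}-b_t|\le2/k,\qquad\mathbb Eb_t=0,\qquad\mathbb Eb_t^2\ge(1-1/k)^{k-1}\ge1/3 .$$
Put $a=\sqrt{12\omega}$, $\varphi_t=\frac12(1,ab_t)^\top$, $\phi_t=\xi_t\varphi_t$ and $\theta^*=(0,-1)^\top$. Then $\Sigma\succeq\omega I$ and $S=2\Sigma$, so the instance lies in $\mathcal C$.

The TD error obeys
$$u_{t+1}=u_t-\alpha\varphi_t(\varphi_t-\gamma\xi_t\xi_{t+1}\varphi_{t+1})^\top u_t .$$
The products $\xi_t\xi_{t+1}$ are independent uniform signs. Hence $\bar u_t=\mathbb E[u_t\mid(b_j)_{j\ge0}]$ satisfies
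$$\bar u_{t+1}=(I-\alpha\varphi_t\varphi_t^\top)\bar u_t,\qquad\bar u_0=(0,1)^\top,\qquad\|\bar u_t\|\le1 .$$
Let $w_t=2\varphi_t^\top\bar u_t$. Then $|w_0|\le a$ and $|w_{t+1}|\le(1-\alpha/4)|w_t|+2a/k$, so
$$|w_t|\le a(1-\alpha/4)^t+\frac{8a}{\alpha k}.$$
Since $\alpha k\ge1$, the first coordinate satisfies $|\bar u_{t,1}|\le|w_t|+a\le10a$. Also $\|\bar u_t\|^2-\|\bar u_{t+1}\|^2\le\alpha w_t^2/2$. Summing over time gives
$$\bar u_{t,2}^2\ge1-104a^2-\frac{64a^2t}{\alpha k^2}\ge\frac14\qquad\text{for }t\le\frac{k\sqrt H}{1536\,\omega}.$$
One step changes $\bar u_{t,2}$ by at most $a/2<1$, so $\bar u_{t,2}\ge1/2$ throughout this range.

In both cases, one fixed coordinate of $\mathbb Eu_t$ is at least $1/2$ for all $t\le c\tau\sqrt H/\omega$. The same holds for every deterministic convex combination of these iterates, and Jensen's inequality finishes the proof. ∎
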